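# Average-Linkage Clustering without a Weight Threshold: P-Hardness of Polynomial Approximation and an $O(\sqrt n)$-Approximation in NC

Claude

*Autonomous unpublished manuscript*

## Abstract

The TeraHAC algorithm for $(1+\epsilon)$-approximate hierarchical agglomerative clustering (HAC) reaches its best performance by stopping at a similarity threshold $t$. Its authors ask whether it can be extended to the entire dendrogram. We show a worst-case barrier to such an extension. For every fixed $\delta>0$, computing an $n^{1/3-\delta}$-approximate average-linkage dendrogram of an $n$-vertex graph with unrestricted weights is P-hard, even for maximum degree 5. P-hardness was previously known for exact HAC. For fixed $\epsilon$, we also show that the parallel depth $\log(1/t)\cdot\mathrm{polylog}$ cannot be polynomially improved with polynomial work, unless the evaluation of all Boolean circuits can be sped up in the same way.

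We complement these results with a deterministic NC algorithm that computes a $10\sqrt n$-approximate dendrogram for arbitrary weights. It steers different partial clusterings to a common one within a polynomial range of similarities, and we show that this can be impossible with approximation ratio $n^{1/2-\delta}$.

## 1 Introduction

Hierarchical agglomerative clustering (HAC) organizes the vertices of a similarity graph into a tree of clusters, called a *dendrogram*. Starting from singletons, it repeatedly merges the two most similar clusters. We consider *average linkage*, where the similarity of clusters $A$ and $B$ is the total weight of the edges between them divided by $|A||B|$. In *$c$-approximate* HAC, a step may merge any pair whose similarity is at least $1/c$ times the current maximum.

Approximation has been the main tool for parallelizing HAC. Exact HAC is P-complete, while ParHAC computes a $(1+\epsilon)$-approximate dendrogram in polylogarithmic depth, provided that the *aspect ratio* (the largest edge weight divided by the smallest) is polynomial [5]. ParHAC needs this assumption because it processes the similarity scales one at a time.

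TeraHAC, due to Dhulipala, Lee, Łącki and Mirrokni [6], has no such global schedule. It uses a local test to recognize *good* merges, and can perform merges of very different similarities in the same round. One might therefore hope that the range of the weights is not an obstacle. Nevertheless, TeraHAC relies on pruning at a weight threshold $t$ for its best performance, and its measured number of rounds grows as $t$ decreases. Its authors list this as a limitation and leave the computation of the entire dendrogram as an open question.

This leads us to ask whether the dependence on $t$ comes from the known algorithms or from the problem, and how much accuracy one must give up to remove it.

### 1.1 Our Contribution

We show that the dependence comes from the problem. Unless P = NC, removing it costs a polynomial factor in accuracy.

**Hardness of the entire dendrogram.** For every fixed $\delta>0$, computing an $n^{1/3-\delta}$-approximate dendrogram is P-hard (Theorem 1). The hard graphs have maximum degree 5, and their weights are powers of two in $[2^{-n^\delta},1]$. Thus the aspect ratio assumption of [5] cannot be dropped unless P = NC, even if $1+\epsilon$ is replaced by $n^{0.33}$.

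**The dependence on the threshold.** Fix $\epsilon>0$ and let the weights lie in $(0,1]$. Processing one scale at a time reaches threshold $t$ in depth $\log(1/t)$, up to polylogarithmic factors. We show that a polynomial-work algorithm of depth $\log^{1-\alpha}(1/t)$, up to such factors, would evaluate all circuits of size $s$ and depth $d$ with polynomial work in depth $d^{1-\alpha}\,\mathrm{polylog}\,s$ (Theorem 2). No such speedup is known.

**An algorithm for arbitrary weights.** Merging in single-linkage order gives an $n^2$-approximation in NC, and we are not aware of a better ratio for unrestricted weights. We give a deterministic NC algorithm with ratio $10\sqrt n$ (Theorem 3). Hence, if P ≠ NC, the best exponent achievable in NC lies between $1/3$ and $1/2$. We do not close this gap.

The algorithm is based on *forgetting*. Suppose that a set $S$ contains most of the vertices and is connected by edges heavier than the current scale. With ratio $10\sqrt n$, we can lower the scale by a polynomial factor and arrive at a clustering that does not depend on how $S$ was clustered. For this task the exponent $1/2$ is optimal, unconditionally and already on trees (Theorem 4).

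Our hardness results concern parallel depth with polynomial work. They apply to TeraHAC whenever its rounds can be simulated in NC, for example with an NC partitioning method and parts of polylogarithmically many edges. They do not give unconditional round bounds for distributed models with free local computation. The graphs of Theorem 1 have superpolynomial aspect ratio, so they do not conflict with the good performance of TeraHAC at moderate thresholds.

### 1.2 Further Related Work

Approximate HAC was introduced by Lattanzi et al. [9], and a near-linear time algorithm for graphs was given in [4]. The result closest to ours is the P-completeness of exact average-linkage HAC [5]. Bateni et al. [2] showed that the exact problem is CC-hard on trees of diameter 4, and is in NC on paths of polynomial aspect ratio. For centroid and Ward's linkage, approximate NC algorithms are known in low dimensions, again for polynomial aspect ratio, and centroid linkage is CC-hard in high dimensions [1].

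Tseng, Dhulipala and Shun [12] proved conditional lower bounds for *dynamic* HAC that tolerate polynomial approximation. Weakening the edges of a vertex by inflating its cluster is a device from earlier reductions [2, 12]. We use it to pass a signal through polynomially many gates, with no loss in the approximation gap from one gate to the next.

Splitting the weights into windows of polynomial range is a familiar way of removing aspect ratios in parallel algorithms, as in Klein and Sairam [7]. For HAC the windows are not independent, and forgetting is what separates them. We combine it with the heavy-child argument of Sleator and Tarjan [11].

## 2 Preliminaries

Let $G=(V,E,w)$ be an undirected graph with $n$ vertices and positive weights. In computational statements, the weights are binary fractions in $(0,1]$ and $\ell$ is the length of the input. "In NC" means deterministically, with $\mathrm{poly}(\ell)$ work and $\mathrm{polylog}(\ell)$ depth. Logarithms are in base 2.

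For disjoint $A,B\subseteq V$, let $\mathrm{cut}(A,B)$ be the total weight of the edges between them. Their *similarity* is $w(A,B)=\mathrm{cut}(A,B)/(|A||B|)$. If $A$ and $B$ are split into parts, then $w(A,B)$ is a convex combination of the similarities between the parts of $A$ and the parts of $B$. We call this fact *averaging*. It implies reducibility [3], and also that $w(A,B)$ is at most the largest edge weight between $A$ and $B$.

A *clustering* of $X\subseteq V$ is a partition $P$ of $X$. We write $\mu(P)$ for the largest similarity between two of its clusters, or $0$ if there are fewer than two. By averaging, merges never increase $\mu$.

A merge of $A,B\in P$ is *$c$-approximate* if $w(A,B)\ge\mu(P)/c>0$. A *$c$-run* is a sequence of $c$-approximate merges. It starts from the singletons unless stated otherwise, and it is *complete* if it ends with $\mu=0$. A dendrogram is *$c$-approximate* if some complete $c$-run produces it. This is the definition used in [6], where it is shown that $(1+\epsilon)$-good merges produce $(1+\epsilon)$-approximate dendrograms.

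Label each internal node of a dendrogram with the similarity of its merge, and each leaf with $\infty$. The *flattening* at threshold $t$ consists of the maximal clusters with label at least $t$ [6].

**Definition 1.** In *$c$-approximate HAC with threshold $t$*, the goal is to output the flattening at $t$ of some $c$-approximate dendrogram.

Any $c$-run that ends with $\mu<t$ determines such a flattening, since all later merges have similarity below $t$.

We use the following deterministic, polynomial-work variant of the layer contraction step of ParHAC [5]. Its proof is in the Appendix.

**Lemma 1.** *Fix $\eta\in(0,1]$. Given a clustering $P$ of a subset of $V$ and $\sigma>0$, one can compute in NC a sequence of merges, each of similarity greater than $\sigma/(1+\eta)$, after which $\mu\le\sigma$.*

We denote the resulting clustering by $\mathsf{Reduce}(P,\sigma)$, and use $\eta=1$ unless stated otherwise.

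## 3 Simulating Circuits with Approximate HAC

In this section we build a graph on which every complete $c$-run evaluates a given circuit.

A *NOR circuit* is a directed acyclic graph of in-degree at most 2 with a designated output gate. A gate has value 1 if none of its inputs has value 1, and value 0 otherwise. In particular, a gate without inputs has value 1. We speak of *1-gates* and *0-gates*. A Boolean circuit of fan-in 2, together with its input, translates into a NOR circuit with a constant-factor increase in size and depth. Hence evaluating NOR circuits is P-complete [8].

**Definition 2.** A NOR circuit is *thin* if its gates are divided into nonempty layers $1,\dots,d$ so that the following hold.

- Every wire goes from some layer $i$ to layer $i+1$.
- For each $i$, the connected components of the graph induced by layers $i$ and $i+1$, called *blocks*, have at most three gates.
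- The output gate $p$ is in layer $d-1$, and forms a block $\{p,q\}$ with a gate $q$ of layer $d$.

**Lemma 2.** *Given a NOR circuit with $s\ge2$ gates and a bound $d_0\le s$ on its depth, one can construct in logarithmic space a thin circuit with the same output value, $O(d_0s^2)$ gates and $O(d_0\log s)$ layers.*

The proof is routine and can be found in the Appendix.

**The graph.** Let $\Phi$ be a thin circuit with $m$ gates and $d$ layers. Let $c\ge1$, and let $a>10c$ be a power of two. Set
$$K=a^3,\qquad r_i=a^{-2i}.$$
The graph $G(\Phi,a)$ has a vertex for each gate. For each gate $g$ of layer $i$ we add:

- an edge of weight $r_{i-1}$ from $g$ to each of its inputs;
- a path $B_g$ on $K$ new vertices, called the *ballast* of $g$, whose edges have weight $a^7$;
- an edge of weight $r_{i-1}$ from $g$ to one end of $B_g$.

The graph has $m(K+1)$ vertices and maximum degree at most 5. At the end we divide all weights by $a^7$, which does not change the set of $c$-runs.

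Call a cluster *large* if it contains a ballast, and *small* otherwise. The idea is that when $\mu$ comes down to about $r_i$, the 0-gates of layer $i$ are already in large clusters, while the 1-gates are still singletons. A 1-gate then captures its successors and takes them into a large cluster. A 0-gate cannot do so, because its edges have been weakened by a factor of $K$. Three comparisons must each hold with a margin of $c$, which is why $K$ has order $c^3$.

Fix any complete $c$-run on $G(\Phi,a)$, and let $P_i$ be its first clustering with $\mu\le cr_i$.

**Lemma 3.** *For $1\le i\le d$, the following hold in $P_i$.*

1. *All gates of layers before $i$, and all 0-gates of layer $i$, are in large clusters.*
2. *All other gates are singletons.*

*Proof.* We use induction on $i$. At the start of the run, as long as some ballast is split into several subpaths, two of them have similarity at least $a^7/K^2=a>c$. Clusters not joined by an edge inside a ballast have similarity at most 1. So the run first turns each ballast into one cluster, and makes no other merge until then. At that point $\mu\le\max(r_1,r_0/K)=r_1$, so this clustering is $P_1$. Layer 1 has no 0-gates, which proves the base case.

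From now on, $B_g$ remains a cluster for as long as $g$ is in a small cluster, because $g$ is its only neighbor.

Assume that the lemma holds for some $i<d$. We split the gates that are singletons in $P_i$ into two sets. The set $U$ consists of the 1-gates of layer $i$ and the 0-gates of layer $i+1$. The set $F$ consists of the 1-gates of layer $i+1$ and all gates of later layers. Let $P'$ be the first clustering of the run with $\mu<r_i/2$. Since $cr_{i+1}<r_i/2<cr_i$, it occurs no earlier than $P_i$ and no later than $P_{i+1}$.

*Step 1: the gates of $F$ are singletons in $P_{i+1}$.* Every merge before $P_{i+1}$ has similarity greater than $r_{i+1}$. Consider a singleton $g\in F$ and another cluster $C$, at any time from $P_i$ on. All edges at $g$ have weight at most $r_i$. If $C$ is large, then
$$w(\{g\},C)\le 5r_i/K=5r_{i+1}/a<r_{i+1}.$$
Suppose that $C$ is small. An edge of weight $r_i$ at $g$ leads to $B_g$ or to a 0-gate of layer $i$, and these lie in large clusters. So all edges from $g$ to $C$ have weight at most $r_{i+1}$, and $w(\{g\},C)\le r_{i+1}$. In neither case can $g$ merge with $C$ before $P_{i+1}$.

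It follows that, from $P_i$ to $P_{i+1}$, a small cluster that meets $U$ is a connected subset of $U$. Such a cluster lies within a block of layers $i$ and $i+1$.

*Step 2: in $P'$, each 1-gate of layer $i$ is in a small cluster together with all its successors.* Every merge before $P'$ has similarity at least $r_i/(2c)$. From $P_i$ on, a small cluster $A$ contains only gates of layer $i$ or later, whose edges have weight at most $r_{i-1}$. So for every large $C$,
$$w(A,C)\le 5r_{i-1}/K=5r_i/a<r_i/(2c).$$
Hence all of $U$ is still in small clusters in $P'$. A wire leaving a 1-gate of layer $i$ has both ends in $U$. If its ends were in different clusters of $P'$, these clusters would lie in one block, so the product of their sizes would be at most 2. Their similarity would be at least $r_i/2$, contradicting $\mu(P')<r_i/2$.

*Step 3: in $P_{i+1}$, all of $U$ is in large clusters.* Suppose that a 1-gate $g$ of layer $i$ is in a small cluster $A$ of $P_{i+1}$. Then $|A|\le3$ and $B_g$ is a cluster, so
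$$\mu(P_{i+1})\ge w(A,B_g)\ge r_{i-1}/(3K)=ar_{i+1}/3>cr_{i+1},$$
a contradiction. Every 0-gate of layer $i+1$ has an input that is a 1-gate, and by Step 2 the two are in the same cluster.

Steps 1 and 3 give the lemma for $i+1$. ∎

**Lemma 4.** *In every $c$-approximate dendrogram of $G(\Phi,a)$, the following hold. If $\Phi$ outputs 1, then $p$ and $q$ are siblings, merged at similarity $r_{d-1}$. If $\Phi$ outputs 0, then they are not siblings, and every proper ancestor of $q$ has label less than $r_{d-1}$.*

*Proof.* If $p$ is a 1-gate, then Step 2 for $i=d-1$ shows that the block $\{p,q\}$ is a cluster. Otherwise $q$ is a 1-gate. Then in $P_d$ the gate $q$ is a singleton and $p$ is in a large cluster. All later merges have similarity at most $\mu(P_d)\le cr_d<r_{d-1}$. ∎

We can now prove our main result.

**Theorem 1.** *Fix $\delta\in(0,1/3)$. The following promise problem is P-complete under logarithmic-space reductions. The input is an $n$-vertex graph of maximum degree at most 5, whose weights are powers of two in $[2^{-n^\delta},1]$, and two vertices $p,q$. The task is to decide whether $p$ and $q$ are siblings in every $n^{1/3-\delta}$-approximate dendrogram or in none. In particular, computing an $n^{1/3-\delta}$-approximate dendrogram is P-hard.*

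*Proof.* Running exact HAC solves the problem in polynomial time. For hardness, apply Lemma 2 with $d_0=s$ to obtain a thin circuit $\Phi$ with $m$ gates and $d\le m$ layers. Choose a power of two $a=m^{O(1)}$ with $a^\delta\ge\max(20m,\log a)$. Output $G(\Phi,a)$ with its weights divided by $a^7$. This takes logarithmic space.

We have $a^3\le n\le2ma^3$. Thus $c=n^{1/3-\delta}$ satisfies
$$c\le2m\cdot a^{1-3\delta}\le\frac{2ma}{(20m)^3}<\frac a{10},$$
and Lemma 4 applies. The smallest weight is $a^{-2d-5}$, and $(2d+5)\log a\le a^{2\delta}\le n^\delta$. ∎

Each weight in Theorem 1 is a floating-point number with an $O(\log n)$-bit exponent, so the hardness does not come from high-precision weights.

For constant $c$, each layer of the circuit uses up only a constant factor of the weight range. This gives the dependence on the threshold. Part (a) below is essentially the bound of [5], and is included for comparison.

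**Theorem 2.** *Fix $\epsilon>0$, and consider $(1+\epsilon)$-approximate HAC with threshold $t\le1/2$ and weights in $(0,1]$.*

*(a) It can be solved with $\mathrm{poly}(\ell)$ work in depth $\log(1/t)\,\mathrm{polylog}(\ell)$.*

*(b) Suppose that, for some constant $\alpha\in(0,1]$, it can be solved on graphs of maximum degree at most 5 with $\mathrm{poly}(\ell)$ work in depth $\log^{1-\alpha}(1/t)\,\mathrm{polylog}(\ell)$. Then every Boolean circuit of fan-in 2, size $s$ and depth $d_0$ can be evaluated with $\mathrm{poly}(s)$ work in depth $d_0^{1-\alpha}\,\mathrm{polylog}(s)$.*

*Proof.* (a) Choose a rational $\eta\in(0,1]$ with $(1+\eta)^2\le1+\epsilon$. Apply Lemma 1 with $\sigma=(1+\eta)^{-j}$ for $j=1,2,\dots$, and stop after the first call with $\sigma<t$. Call $j$ starts with $\mu\le(1+\eta)^{-j+1}$, and its merges have similarity greater than $(1+\eta)^{-j-1}$. So they are $(1+\epsilon)$-approximate. There are $O(\log(1/t))$ calls.

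(b) Compute the depth of the circuit in NC and apply Lemma 2. This gives a thin circuit $\Phi$ with $d=O(d_0\log s)$ layers. Take a constant power of two $a>10(1+\epsilon)$, divide the weights of $G(\Phi,a)$ by $a^7$, and set $t=r_{d-1}/a^7$. By Lemma 4, the flattening at $t$ puts $p$ and $q$ in the same cluster exactly when $\Phi$ outputs 1. Finally, $\ell=\mathrm{poly}(s)$ and $\log(1/t)=O(d_0\log s)$. ∎

## 4 An $O(\sqrt n)$-Approximate Algorithm for Arbitrary Weights

In Section 3, information is forced to pass from each similarity scale to the next. We now show that with ratio $O(\sqrt n)$ an algorithm can interrupt this flow. Assume $n\ge4$, and set
$$\beta=\lceil2\sqrt n\rceil,\qquad h=\lceil2\log n\rceil,\qquad L=2h.$$
For a scale $\tau>0$ we write $\tau_j=2^{-j}\tau$. Note that $\tau_h\le\tau/n^2$ and $\tau_L\le\tau_h/n^2$.

**Definition 3.** A *descent at scale $\tau$* from a clustering of $X\subseteq V$ is a sequence of $L$ batches of merges. For $1\le j\le L$, every merge of batch $j$ must have similarity at least $\tau_j/(2\beta)$, and after batch $j$ the clustering of $X$ must satisfy $\mu\le\tau_j$.

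A descent that starts with $\mu\le\tau$ is a $4\beta$-run on $G[X]$, and $4\beta\le10\sqrt n$.

### 4.1 Forgetting a Clustering

Let $S\subseteq X\subseteq V$ and $N=|X|$. In this subsection we assume that $|S|>N/2$ and that the edges of $G[S]$ of weight greater than $\tau$ connect $S$. Let $R$ be a clustering of $S$ and $Q$ a clustering of $X\setminus S$. Our goal is a descent from $R\cup Q$ whose final clustering does not depend on $R$.

Algorithm 1 maintains a set $D_j\supseteq S$ of vertices whose clusters may depend on $R$. Outside $D_j$, it makes merges a factor $\beta$ ahead of schedule. An outside cluster that is strongly attached to $D_{j-1}$ is *transferred* to $D_j$.

> **Algorithm 1** $\mathsf{Forget}(X,S,Q,R,\tau)$
>
> 1. $D_0:=S$, $Q_0:=Q$, $R_0:=R$
> 2. **for** $j=1,\dots,L$ **do**
> 3. &emsp; $\gamma_j:=1$ if $j\le h$, and $\gamma_j:=\max(1,N/\beta)$ otherwise
> 4. &emsp; $Q':=\mathsf{Reduce}(Q_{j-1},\tau_j/\beta)$
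> 5. &emsp; $F_j:=\{u\in Q' : \mathrm{cut}(u,D_{j-1})>\gamma_j\tau_j|u|\}$
> 6. &emsp; $Q_j:=Q'\setminus F_j$ and $D_j:=D_{j-1}\cup\bigcup_{u\in F_j}u$
> 7. &emsp; $R_j:=\mathsf{Reduce}(R_{j-1}\cup F_j,\tau_j/\beta)$

Batch $j$ consists of the merges of lines 4 and 7, and results in the clustering $R_j\cup Q_j$. Lines 3–6 never use $R$, so $D_j$, $F_j$ and $Q_j$ do not depend on it.

We record two consequences of averaging. By line 7,
$$\mathrm{cut}(C,D_j\setminus C)\le|C|N\tau_j/\beta\qquad\text{for every }C\in R_j.\tag{1}$$
By line 4, if $u\in F_i$ and $Y$ is a union of clusters of $Q_i$, then
$$\mathrm{cut}(u,Y)\le|u||Y|\tau_i/\beta.\tag{2}$$
Every cluster of $Q_j$ with $j\ge i$, and every cluster of $F_j$ with $j>i$, is such a union.

**Lemma 5.** *For $j\ge h$, the set $S$ lies in one cluster of $R_j$. Moreover, $R_L=\{D_L\}$.*

*Proof.* Let $j\ge h$. An edge of weight greater than $\tau$ between two clusters of $R_j$ would give them similarity greater than $\tau/n^2\ge\tau_j$, contradicting line 7. This proves the first claim.

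Let $C^*$ be the cluster of $R_L$ that contains $S$. We show by induction that $D_j\subseteq C^*$ for $j\le h$. Assume $D_{j-1}\subseteq C^*$. Each $u\in F_j$ has $\mathrm{cut}(u,D_{j-1})>\tau_j\ge\tau_h$. If $u$ lay in another cluster of $R_L$, the similarity of that cluster to $C^*$ would exceed $\tau_h/n^2\ge\tau_L$, again contradicting line 7.

Now let $j>h$. A cluster $C\in R_j$ made only of clusters of $F_j$ would have
$$\mathrm{cut}(C,D_{j-1})>\gamma_j\tau_j|C|\ge|C|N\tau_j/\beta,$$
contradicting (1). So every cluster of $R_j$ contains a cluster of $R_{j-1}$. Hence every cluster of $R_L$ meets $D_h$, and therefore equals $C^*$. ∎

The next lemma is the main step. It shows that no merge between $D_j$ and the rest of $X$ is ever forced.

**Lemma 6.** *For $1\le j\le L$ we have $\mu(R_j\cup Q_j)\le\tau_j$.*

*Proof.* Lines 4 and 7 handle pairs within $Q_j$ and pairs within $R_j$. Fix $C\in R_j$ and $y\in Q_j$. Since $y$ was not transferred, $\mathrm{cut}(y,D_{j-1})\le\gamma_j\tau_j|y|$. The set $C\setminus D_{j-1}$ is a union of clusters of $F_j$. So, using (2),
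$$\mathrm{cut}(C\cap D_{j-1},y)\le\gamma_j\tau_j|y|,\qquad \mathrm{cut}(C\setminus D_{j-1},y)\le|C\setminus D_{j-1}|\,|y|\,\tau_j/\beta.\tag{3}$$

If $\gamma_j=1$, each of these two parts of $C$ is empty or has similarity at most $\tau_j$ to $y$, and we are done by averaging. So assume that $\gamma_j=N/\beta>1$, which implies $j>h$.

If $|C|\ge2N/\beta$, then (3) gives $w(C,y)\le\tau_j/2+\tau_j/\beta\le\tau_j$.

It remains to consider $|C|<2N/\beta$. Since $\beta\ge4$, we have $|C|<N/2<|S|$, so $C$ is disjoint from $S$ by Lemma 5. Since $\beta^2\ge4N$, we also have $|C|<\beta/2$.

Thus $C$ is a disjoint union of transferred clusters. Let $\mathcal U$ be the set of these clusters, and for $u\in\mathcal U$ let $i(u)$ be the index with $u\in F_{i(u)}$. Define
$$\Lambda=\sum_{u\in\mathcal U}|u|\,\tau_{i(u)}.$$
By line 5, $\Lambda\le\sum_{u\in\mathcal U}\mathrm{cut}(u,D_{i(u)-1})$. No edge is counted twice in this sum. Each counted edge either goes from $C$ to $D_j\setminus C$, or joins some $u'\in\mathcal U$ to a member of $\mathcal U$ that was transferred later. For a fixed $u'$, the edges of the second kind have total weight at most $|u'||C|\tau_{i(u')}/\beta$, by (2). Together with (1), this gives
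$$\Lambda\le\frac{|C|N\tau_j}{\beta}+\frac{|C|}{\beta}\Lambda\le\frac{|C|N\tau_j}{\beta}+\frac\Lambda2.$$
Hence $\Lambda\le2|C|N\tau_j/\beta$. Applying (2) once more gives $\mathrm{cut}(C,y)\le\Lambda|y|/\beta$, and so
$$w(C,y)\le\frac{\Lambda}{\beta|C|}\le\frac{2N\tau_j}{\beta^2}\le\tau_j.\qquad∎$$

**Lemma 7 (Forgetting).** *Let $S\subseteq X$ satisfy $|S|>|X|/2$ and be connected by edges of $G[S]$ of weight greater than $\tau$. Given a clustering $Q$ of $X\setminus S$, one can compute in NC a clustering $P^*$ of $X$ with the following property. For every clustering $R$ of $S$, there is a descent at scale $\tau$ from $R\cup Q$ to $P^*$. Given $R$, this descent can be computed in NC.*

*Proof.* Let $P^*=Q_L\cup\{D_L\}$, which we compute by running Algorithm 1 without line 7. Given $R$, run the whole algorithm. By Lemma 1, the merges of batch $j$ have similarity greater than $\tau_j/(2\beta)$. So the batches form a descent by Lemma 6, and it ends in $P^*$ by Lemma 5. There are $O(\log n)$ iterations, each in NC. ∎

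### 4.2 Computing the Entire Dendrogram

**Theorem 3.** *A $10\sqrt n$-approximate dendrogram of any $n$-vertex graph can be computed in NC, with no restriction on the aspect ratio.*

*Proof.* For $n<4$ we run exact HAC. Otherwise, let $T_k=2^{-kL}$, and let $k^*=O(\ell)$ be the first index for which $n^2T_{k^*}$ is below the smallest edge weight. For $0\le k\le k^*$, let $\mathcal X_k$ be the set of connected components of the graph on $V$ formed by the edges of weight greater than $T_k$. We compute all $\mathcal X_k$ in parallel. The *children* of $X\in\mathcal X_k$ are the members of $\mathcal X_{k-1}$ contained in $X$.

We define a clustering $P(k,X)$ of each $X\in\mathcal X_k$. The members of $\mathcal X_0$ are singletons, and $P(0,X)=\{X\}$. For $k\ge1$, let $P^-(k,X)$ be the union of $P(k-1,Y)$ over the children $Y$ of $X$, and let $\tau=T_{k-1}$.

- Suppose that a child $S$ has $|S|>|X|/2$. Let $Q$ be the union of $P(k-1,Y)$ over the other children, and let $P(k,X)$ be the clustering $P^*$ of Lemma 7.
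- Otherwise, obtain $P(k,X)$ from $P^-(k,X)$ by calling $\mathsf{Reduce}$ with $\sigma=\tau_1,\dots,\tau_L$ in turn.

In both cases there is a descent at scale $T_{k-1}$ from $P^-(k,X)$ to $P(k,X)$, which can be computed in NC once $P^-(k,X)$ is known.

*Depth.* In both cases, $P(k,X)$ is computed in NC from the clusterings of children of size at most $|X|/2$. We therefore proceed in $\lceil\log n\rceil$ passes. Pass $i$ handles, in parallel, all pairs $(k,X)$ with $2^{i-1}<|X|\le2^i$. Singletons need no computation. After the last pass, we compute all descents in parallel.

*Approximation.* List all merges by increasing $k$, then by increasing batch number $j$, and then by component, keeping the order within each batch. The descents for $k-1$ end in the clustering from which those for $k$ start, so this is a valid sequence of merges on $V$.

We claim that after all batches with indices $(k,j)$, the clustering of $V$ has $\mu\le2^{-j}T_{k-1}$. For two clusters in the same member of $\mathcal X_k$, this holds by Definition 3. Between different members, all edges have weight at most $T_k\le2^{-j}T_{k-1}$, so it holds by averaging.

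Initially $\mu\le1=T_0$. Hence each merge with indices $(k,j)$ is made when $\mu\le2^{-j+1}T_{k-1}$, and it has similarity at least $2^{-j}T_{k-1}/(2\beta)$. It is therefore $4\beta$-approximate. At the end $\mu\le T_{k^*}$, which forces $\mu=0$. ∎

## 5 Forgetting Requires Ratio $n^{1/2-o(1)}$

Suppose that a set $S$ of more than $n/2$ vertices is connected by edges of weight 1. Consider two clusterings $R\cup Q$ and $R'\cup Q$ of $V$ with $\mu\le1/2$, where $R$ and $R'$ are clusterings of $S$. By Lemma 7 with $\tau=1/2$, there are $10\sqrt n$-runs from both that end in the same clustering and use only merges of similarity $n^{-O(1)}$. We show that this fails for every smaller exponent.

**Theorem 4.** *For every $\delta\in(0,1/2)$ there is $\kappa>0$ such that the following holds for infinitely many $n$. There are an $n$-vertex tree with weights in $(0,1]$, a set $S$ of more than $n/2$ vertices connected by edges of weight 1, a clustering $Q$ of $V\setminus S$, and clusterings $R,R'$ of $S$ such that:*

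1. *both $R\cup Q$ and $R'\cup Q$ have $\mu\le1/2$;*
2. *if two $n^{1/2-\delta}$-runs from $R\cup Q$ and $R'\cup Q$ end in the same clustering, then each contains a merge of similarity at most $n^{-\kappa\log n}$.*

In Section 3, one factor of $c$ pays for not knowing when a gate joins a large cluster. Here we avoid this loss by giving each vertex one successor for each possible time. The number of vertices then grows exponentially with the depth, so the construction does not improve Theorem 1.

*Proof.* Fix an integer $k$ with $(2k+8)(1/2-\delta)<k$. Let $T$ be a large power of two and $K=T^{2k+7}$. Let $\Gamma$ be the deepest complete $(k+2)$-ary tree with at most $T$ vertices. Its depth is $H=\Omega(\log T)$.

Give the root $\rho$ the value $x_\rho=1$, and give the children of each $v$ the values $x_vT^j/K$ for $j=2,\dots,k+3$. Each $v\in\Gamma$ is joined by edges of weight $x_v$ to its parent and to its own ballast $B_v$, a path on $K$ vertices. The parent of $\rho$ is an end of a further path $Z$ on $T(K+1)$ vertices. The edges inside all these paths have weight 1.

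Let $S=Z\cup\{\rho\}\cup B_\rho$, $R=\{S\}$ and $R'=\{Z,\{\rho\},B_\rho\}$. Let $Q$ consist of the clusters $\{v\}$ and $B_v$ for $v\in\Gamma\setminus\{\rho\}$. Then $|S|>n/2$ and item 1 holds. Also $T\le n\le4T^{2k+8}$, so $c=n^{1/2-\delta}\le T^k$ for large $T$. A child of $v$ has value at most $x_vT^{-k-4}$. Hence the edges at $v$ have weight at most $x_v$ each, and at most $3x_v$ in total.

Call a cluster *large* if it contains $Z$ or a ballast, and *small* otherwise. Large clusters have at least $K$ vertices, and small clusters have at most $T$. Fix a complete $c$-run from either starting clustering. For $v\in\Gamma$ that starts in a small cluster, let $\mu_v$ be the value of $\mu$ just before the merge that first puts $v$ in a large cluster. Call $v$ *early* if $\mu_v\ge x_v/T^3$. Call $v$ *stranded* if at some point it is a singleton while its parent is in a large cluster.

*Claim 1: all children of an early vertex are stranded.* Let $v$ be early. Every merge up to and including the one that puts $v$ in a large cluster has similarity at least $\mu_v/c\ge x_vT^{-k-3}$. This exceeds the weight of every edge at a child of $v$, so the children are still singletons.

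*Claim 2: a stranded vertex is not early, and it has an early child unless it is a leaf of $\Gamma$.* Let $v$ be stranded, and let $A$ be its cluster just before it enters a large one. Then $A$ is connected and avoids the parent of $v$, so it lies in the subtree of $\Gamma$ rooted at $v$. Hence its similarity to any large cluster is at most $3x_v/K$. On the other hand, $B_v$ is still a cluster and $w(A,B_v)\ge x_v/(TK)$. Therefore
$$\frac{x_v}{TK}\le\mu_v\le\frac{3cx_v}{K}<\frac{T^{k+1}x_v}{K}.$$
The upper bound is below $x_v/T^3$, so $v$ is not early.

If $v$ is not a leaf, the two bounds show that some child $y$ satisfies $T^2\mu_v<x_y\le T^3\mu_v$. At the moment considered, $y$ cannot be in a small cluster other than $A$, as that cluster would have similarity at least $x_y/T^2>\mu_v$ to $A$. So $y$ enters a large cluster no later than $v$ does. Hence $\mu_y\ge\mu_v\ge x_y/T^3$, which proves the claim.

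Now take two runs as in item 2 that end in a clustering $P$, and extend both by the same complete $c$-run from $P$. In the run from $R\cup Q$, all children of $\rho$ are stranded. In the run from $R'\cup Q$, the root is stranded, so one of its children is early. Thus some vertex of depth 1 is early in one run and stranded in the other.

By the two claims, every non-leaf vertex with this property has a child with this property. So some leaf $z$ of $\Gamma$ has it, and by Claim 2 the value $\mu_z$ differs between the two runs. The runs agree after $P$, so $z$ must already be in a large cluster in $P$. Each of the original runs therefore merges the singleton $z$ with another cluster. This merge has similarity at most $x_z\le T^{-H}=n^{-\Omega(\log n)}$. ∎

## 6 Conclusion

We showed that, for unrestricted weights, computing the entire average-linkage dendrogram is P-hard up to approximation ratio $n^{1/3-\delta}$, and is in NC with ratio $10\sqrt n$. Unless P = NC, a $(1+\epsilon)$-approximate algorithm with polynomial work and polylogarithmic depth needs a restriction such as a weight threshold or a bounded aspect ratio.

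The main open problem is the correct exponent between $1/3$ and $1/2$. By Theorem 4, a smaller exponent cannot be obtained by improving the ratio in Lemma 7. A stronger lower bound might come from recombining the branches of the tree in Section 5, so that its size stays polynomial at polynomial depth. It would also be interesting to obtain Theorem 3 with near-linear work.

## A Missing Proofs

**Proof of Lemma 1.** We use the fact that a maximal independent set of a graph, and hence a maximal matching, can be computed deterministically in NC [10].

Call a pair of clusters *heavy* if its similarity exceeds $\sigma$. By averaging, a cluster that is in no heavy pair stays so for as long as it is not merged. We run stages $i=0,\dots,\lfloor\log n\rfloor$. At the start of stage $i$, every cluster in a heavy pair has size at least $2^i$. A *candidate* is a cluster of size less than $2^{i+1}$ that is in a heavy pair, and the stage ends when there are no candidates. Every merge of the stage will create a cluster of size at least $2^{i+1}$, so no new candidates appear.

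First, merge a maximal matching of heavy pairs of candidates. After this, no two candidates form a heavy pair. Then repeat the following step.

Give each cluster $C$ of size at least $2^{i+1}$ exactly $k_C=\lceil\eta|C|/2^{i+1}\rceil$ slots. Join each candidate $A$ to all slots of every $C$ for which $(A,C)$ is heavy, and compute a maximal matching. Merge into each $C$, one at a time, the candidates matched to its slots.

Before any of these merges, $C$ has gained at most $(k_C-1)2^{i+1}<\eta|C|$ vertices in this step. So the merge of $A$ has similarity at least $w(A,C)/(1+\eta)>\sigma/(1+\eta)$.

Suppose that after the step a candidate $A$ is in a heavy pair $(A,C')$, where $C'$ consists of $C$ and the candidates merged into it. None of those candidates formed a heavy pair with $A$, so $(A,C)$ was heavy by averaging. Since $A$ was not matched, all slots of $C$ were filled, and
$$|C'|\ge|C|+k_C2^i\ge(1+\eta/2)|C|.$$
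Thus each step multiplies the smallest size of a heavy partner of a candidate by at least $1+\eta/2$. The stage therefore ends after $O(\log n)$ steps. After the last stage there are no heavy pairs. In total we compute $O(\log^2n)$ maximal matchings, and between them we recompute all similarities in NC. ∎

**Proof of Lemma 2.** Number the gates $1,\dots,s$. Let the depth of a gate be the number of gates on a longest path ending in it. Let $k$ be the smallest even integer with $2^k\ge s$.

Create copies $(g,1),\dots,(g,d_0)$ of each gate $g$. Make each $(g,i)$ with $i<d_0$ the root of a complete binary tree of depth $k$, directed away from the root. The other gates of this tree have one input each, so they are negations. Since $k$ is even, every leaf has the value of $(g,i)$. Whenever $g$ is an input of $g'$, add a wire from leaf number $g'$ of this tree to $(g',i+1)$.

By induction on $i$, the copy $(g,i)$ has the value of $g$ whenever $g$ has depth at most $i$. Let $p$ be the last copy of the output gate, and add a new gate $q$ whose only input is $p$.

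Placing $(g,i)$ in layer $(i-1)(k+1)+1$ determines a layering with $O(d_0\log s)$ layers. Each block is a single gate, a tree gate with its two children, a copy with its at most two inputs, or $\{p,q\}$. So the circuit is thin. It has $O(d_0s^2)$ gates, and it can be written out using a constant number of counters. ∎
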